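\documentclass[journal,onecolumn]{IEEEtran}

\usepackage{amsmath}
\usepackage{amssymb}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\newcommand{\pr}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\dTV}{d_{\mathrm{TV}}}
\newcommand{\Po}{\mathrm{Po}}
\newcommand{\Bin}{\mathrm{Bin}}
\newcommand{\uW}{\underline{W}}
\newcommand{\uZ}{\underline{Z}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cC}{\mathcal{C}}

\begin{document}

\title{On the Joint Entropy of the Out-Degree Counts of a Randomly Oriented Simple Regular Graph}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The edges of a simple $d$-regular graph on $N$ vertices are oriented by fair coin tosses, and the number of vertices of each out-degree is recorded. This paper shows that the joint distribution of these $d+1$ dependent Bernoulli sums asymptotically does not depend on the graph. Its relative entropy with respect to independent Poisson random variables, conditioned on the numbers of vertices and edges, is $O(N^{-1}\log^2 N)$, uniformly in the degree and the graph. For $d\ge2$ it is at least $1/(40N)$. The joint entropy of the counts is shown to equal the sum of the Poisson entropies minus $\log(\pi eN\sqrt d)$, with an error of $O(d^{1/4}N^{-1/2}\log^4N)$. For large $d$, the Poisson approximation of the entropy is also established for every single count, including the central out-degrees of the cube where the earlier Chen-Stein bound does not apply. The upper bound on the relative entropy is generalized, in a weaker form, to the degree counts of a random subgraph of a simple regular graph.
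\end{abstract}

\begin{IEEEkeywords}
Degree counts, entropy, Poisson approximation, random orientations, regular graphs, relative entropy.
\end{IEEEkeywords}

\section{Introduction}

Many counts in random structures are sums of weakly dependent Bernoulli random variables, and it is natural to compare them with Poisson random variables. One of the standard examples is due to Arratia, Goldstein and Gordon \cite[Example~1]{AGG}: the edges of the cube $\{0,1\}^n$ are oriented at random, and $W(k,n)$ is the number of vertices of out-degree $k$. Sason \cite{Sason_ITW} converted the Chen-Stein bound on the total variation distance into an error bound on the entropy, and used it to tabulate $H(W(k,n))$ for one value of $k$ at a time. Sharper conversions appear in \cite{Sason_full} and \cite{Sason_coupling}.

For a fixed $n$, all these counts are read from the same orientation. This suggests asking for their \emph{joint} entropy, and for the extent to which it depends on the geometry of the cube. The bounds just mentioned do not give an answer. The counts obey two exact linear constraints, so they are far from independent. Their number grows with $n$, and their means range from $1$ to about $2^n/\sqrt n$. Moreover, the Chen-Stein bound exceeds $1$ for the central values of $k$, which account for almost all the vertices.

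Earlier work on degrees is mainly of two kinds. The first treats one count, or a fixed number of counts. Limit laws for random subgraphs of regular graphs were studied in \cite{PalkaR}, and a multivariate normal approximation for the binomial random graph was derived in \cite{GoldsteinR}. Pelekis \cite{Pelekis} bounded the entropy of the number of vertices of in-degree zero in randomly oriented graphs and hypergraphs. The second kind treats the whole degree sequence by asymptotic enumeration. For random subgraphs of the complete graph, the work of McKay and Wormald \cite{McKayW} and of Liebenau and Wormald \cite{LiebenauW} shows that the degrees behave like conditioned binomial random variables. Tournaments with given scores were enumerated in \cite{McKayWang}. Isaev, Iyer and McKay \cite{IsaevIM} extended this enumeration to orientations of graphs on $N$ vertices whose maximal degree is at least $N^{1/3+\varepsilon}$ and whose Cheeger constant is proportional to that degree. These conditions exclude the cube.

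This paper determines the joint distribution and the joint entropy of all the out-degree counts, up to vanishing errors, for every simple regular graph (see Theorems~\ref{th:KL} and~\ref{th:joint}). No condition on the degree, connectivity, expansion or short cycles is needed, and the approximations depend only on the number of vertices and the degree. The proof avoids enumeration. It applies the chain rule in a random order, a device known from Radhakrishnan's proof of Br\'egman's theorem \cite{Radhakrishnan}, and bounds each term by a mean-square deviation of conditional edge probabilities. Such probabilities are also central in \cite{LiebenauW}. The resulting inequality (Proposition~\ref{prop:discrepancy}) is similar in spirit to the Gaussian bounds on the relative entropy in terms of a Stein discrepancy in \cite{NPS} and \cite{LNP}.

\section{Error Bounds for the Out-Degree Counts}

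Section~\ref{ss:background} sets the notation and reviews the known facts that are used. The new bounds are stated in Section~\ref{ss:new}, exemplified in Section~\ref{ss:examples}, and proved in Sections~\ref{ss:proofKL} and~\ref{ss:proofH}. Random subgraphs are considered in Section~\ref{ss:general}.

\subsection{Background}
\label{ss:background}

Throughout, $G$ is a simple $d$-regular graph with $N$ vertices and $M\triangleq Nd/2$ edges, where $1\le d\le N-1$. Logarithms are natural, and $L\triangleq\log N$. The letters $C$ and $c$ denote positive absolute constants that may change between occurrences, and the constants in $O(\cdot)$ are absolute as well.

The edges are oriented independently and uniformly. Let $Y_v$ be the out-degree of the vertex $v$, and let
\[
W_k\triangleq\sum_v 1\{Y_v=k\},\qquad \uW\triangleq(W_0,\ldots,W_d).
\]
The distribution of $\uW$ is denoted by $P_G$. Define
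\begin{equation}
p_k\triangleq2^{-d}\binom dk,\qquad \lambda_k\triangleq Np_k,\qquad
z_k\triangleq\frac{2k-d}{\sqrt d},\qquad \theta_k\triangleq p_k(1+z_k^2).
\end{equation}
Then $\sum_k\theta_k=2$, and the standard estimate $p_k\le Cd^{-1/2}e^{-cz_k^2}$ gives $\theta_k\le C/\sqrt d$. For adjacent $u$ and $v$,
\begin{equation}
\alpha_k\triangleq\pr(Y_u=k\mid u\to v)=\frac{k\lambda_k}{M},\qquad
\beta_k\triangleq\pr(Y_v=k\mid u\to v)=\frac{(d-k)\lambda_k}{M}.
\label{eq:alpha}
\end{equation}
The indicators of $\{Y_u=k\}$ and $\{Y_v=k\}$ thus have covariance $\alpha_k\beta_k-p_k^2=-p_k^2z_k^2/d$. They are independent for distinct non-adjacent vertices, so
\begin{equation}
\E(W_k)=\lambda_k,\qquad \mathrm{Var}(W_k)=\lambda_k(1-\theta_k).
\label{eq:moments}
\end{equation}

\begin{definition}
Let $\uZ=(Z_0,\ldots,Z_d)$ have independent coordinates $Z_k\sim\Pi_k\triangleq\Po(\lambda_k)$. The distribution $Q=Q_{N,d}$ is the conditional distribution of $\uZ$ given that
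\begin{equation}
\sum_kZ_k=N,\qquad\sum_kkZ_k=M.
\label{eq:constraints}
\end{equation}
The $k$-th marginals of $P_G$ and $Q$ are denoted by $P_k$ and $Q_k$.
\end{definition}

Equivalently, $Q$ is the distribution of the counts of $N$ independent $\Bin(d,\frac12)$ random variables that are conditioned to have sum $M$. By Stirling's formula, the event in \eqref{eq:constraints} has probability
\begin{equation}
q\triangleq\frac{e^{-N}N^N}{N!}\cdot4^{-M}\binom{2M}M=\frac{1+O(1/N)}{\pi N\sqrt d}.
\label{eq:q}
\end{equation}

For discrete distributions $\mu$ and $\nu$, write $D(\mu\|\nu)$ for the relative entropy, and let
\[
\dTV(\mu,\nu)\triangleq\tfrac12\sum|\mu-\nu|,\qquad
h^2(\mu,\nu)\triangleq\sum(\sqrt\mu-\sqrt\nu)^2,\qquad
\chi^2(\mu\|\nu)\triangleq\sum\frac{(\mu-\nu)^2}{\nu}.
\]
These quantities satisfy the data-processing inequality, $h$ is a metric, and $\dTV^2\le h^2\le D\le\chi^2$. Since
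$\mu-\nu=(\sqrt\mu-\sqrt\nu)(\sqrt\mu+\sqrt\nu)=(\sqrt\mu-\sqrt\nu)^2+2\sqrt\nu(\sqrt\mu-\sqrt\nu)$,
the Cauchy-Schwarz inequality gives
\begin{align}
|\E_\mu f-\E_\nu f|^2&\le2h^2\,(\E_\mu f^2+\E_\nu f^2),\label{eq:hel1}\\
|\E_\mu f-\E_\nu f|&\le h^2\|f\|_\infty+2h\,(\E_\nu f^2)^{1/2}.\label{eq:hel2}
\end{align}

Two published results are needed for orientations. First, by \cite{AdellLY},
\begin{equation}
H(\Po(\lambda))=\tfrac12\log(2\pi e\lambda)+O(1/\lambda),\qquad\lambda\ge1.
\label{eq:HPo}
\end{equation}
Second, suppose that the edges carry independent random variables, and that $f_v\ge0$ depends only on the edges at $v$. Finner's generalization of H\"older's inequality \cite{Finner} then gives
\begin{equation}
\E\prod_vf_v\le\prod_v(\E f_v^2)^{1/2}.
\label{eq:Finner}
\end{equation}

\subsection{New Error Bounds}
\label{ss:new}

The first result shows that the two constraints in \eqref{eq:constraints} account for essentially all the dependence among the counts.

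\begin{theorem}
\label{th:KL}
For every simple $d$-regular graph $G$ on $N$ vertices,
\begin{equation}
D(P_G\|Q_{N,d})\le\frac{C\log^2N}{N}.
\label{eq:KL}
\end{equation}
If $d\ge2$, then also $D(P_G\|Q_{N,d})\ge\frac1{40N}$.
\end{theorem}

The triangle inequality and $\dTV^2\le D$ give the following corollary.

\begin{corollary}
\label{cor:two}
Any two simple $d$-regular graphs $G$ and $G'$ on $N$ vertices satisfy
\[
\dTV(P_G,P_{G'})\le\frac{C\log N}{\sqrt N}.
\]
\end{corollary}

The next theorem gives the joint entropy.

\begin{theorem}
\label{th:joint}
For every simple $d$-regular graph on $N$ vertices,
\begin{equation}
\biggl|H(\uW)-\sum_{k=0}^dH(\Po(\lambda_k))+\log\bigl(\pi eN\sqrt d\bigr)\biggr|
\le\frac{Cd^{1/4}\log^4N}{\sqrt N}.
\label{eq:joint}
\end{equation}
\end{theorem}

Since $d<N$, the error in \eqref{eq:joint} tends to zero uniformly over all such graphs as $N\to\infty$. The same analysis applies to a single count.

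\begin{theorem}
\label{th:single}
For every simple $d$-regular graph on $N$ vertices and every $k$,
\[
\dTV(P_k,\Po(\lambda_k))\le C\Bigl(\theta_k+\frac{\log N}{\sqrt N}\Bigr).
\]
If $\theta_k\le\frac16$, which holds for all $k$ once $d$ exceeds an absolute constant, then
\begin{equation}
H(\Po(\lambda_k))-H(W_k)=\frac{\theta_k}2+O\Bigl(\theta_k^2+\frac{\log^4N}{\sqrt N}\Bigr).
\label{eq:single}
\end{equation}
\end{theorem}

\begin{remark}
The two bounds in Theorem~\ref{th:KL} differ by a factor of order $\log^2N$. Whether this factor can be removed is left open. The absolute constants are not evaluated here.
\end{remark}

\begin{remark}
The distribution of the labelled sequence $(Y_v)$ determines $G$, since $\mathrm{Cov}(Y_u,Y_v)=-\frac14$ exactly when $u$ and $v$ are adjacent. It is by discarding the labels that the graph is lost. Simplicity cannot be dropped either. For the $2$-regular multigraph made of $N/2$ double edges, $W_0\sim\Bin(N/2,\frac12)$. Its variance is twice the value in \eqref{eq:moments}, and \eqref{eq:joint} fails by $\frac12\log2+o(1)$.
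\end{remark}

\subsection{Some Applications}
\label{ss:examples}

\begin{example}[the cube]
Let $G$ be the cube $\{0,1\}^n$, so that $N=2^n$, $d=n$ and $\lambda_k=\binom nk$. This is the setting of \cite[Example~2]{Sason_ITW}. By Theorem~\ref{th:joint},
\[
H\bigl(W(0,n),\ldots,W(n,n)\bigr)=\sum_{k=0}^nH\Bigl(\Po\bigl(\tbinom nk\bigr)\Bigr)
-n\log2-\tfrac12\log n-\log(\pi e)+O\bigl(n^{17/4}2^{-n/2}\bigr).
\]
The error bound in \cite[Theorem~5]{Sason_ITW} is available only if $(n+1)p_k\le\frac12$, which for large $n$ excludes all $k$ with $|k-\frac n2|\le c\sqrt{n\log n}$. Theorem~\ref{th:single} covers every $k$ when $n$ is large. The function $(1+z^2)e^{-z^2/2}$ is maximal at $z=\pm1$, so \eqref{eq:single} and the de Moivre-Laplace theorem give
\[
\max_{0\le k\le n}\bigl|H(\Po(\lambda_k))-H(W(k,n))\bigr|=(1+o(1))\sqrt{\frac2{\pi en}}.
\]
The Poisson approximation of the entropy is therefore valid uniformly in $k$. Its error is largest near $k=(n\pm\sqrt n)/2$, one standard deviation away from the center.
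\end{example}

\begin{example}[the cube versus disjoint cliques]
If $n+1$ is a power of $2$, then the union of $2^n/(n+1)$ disjoint complete graphs on $n+1$ vertices has the same order and degree as the cube. By Corollary~\ref{cor:two}, the total variation distance between the two distributions of $\uW$ is $O(n2^{-n/2})$. Hence the out-degree counts of the cube can be simulated, to this accuracy, by pooling the scores of independent random tournaments with $n+1$ players each.
\end{example}

\begin{example}[unions of cycles]
For $d=2$, the vector $\uW$ is determined by $W_0=W_2$. From \eqref{eq:HPo} and \eqref{eq:joint}, $H(W_0)=\frac12\log(\pi eN/8)+o(1)$ for every disjoint union of cycles. As a check, this agrees with the lower bound for a single cycle in \cite[Theorem~1.5]{Pelekis}.
\end{example}

\subsection{Proof of Theorem~\ref{th:KL}}
\label{ss:proofKL}

In the proofs of the upper bounds, $N$ is assumed to be large. The finitely many remaining graphs are covered by increasing the constants.

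\subsubsection{Half-edges}
Give each vertex $d$ half-edges, so that $G$ is a perfect matching of $2M$ half-edges. A \emph{relabelling} permutes the vertices, and also permutes the half-edges at each vertex. Apply a uniformly random relabelling to $G$, independently of the orientation, and denote the resulting partner of the half-edge $i$ by $i'$. Let $\sigma_i=1$ if $i$ is the tail of its edge, and $\sigma_i=0$ otherwise.

The vector $\sigma$ has weight $M$. Let $U$ be the uniform distribution on the binary vectors of this weight. Under $U$, the counts have distribution $Q$. Both $U$ and the distribution $P_\sigma$ of $\sigma$ are invariant under relabellings, and two vectors differ by a relabelling if and only if they have the same counts. Therefore
\begin{equation}
D(P_G\|Q)=D(P_\sigma\|U).
\label{eq:lift}
\end{equation}
Define
\begin{equation}
\tau_{ij}\triangleq\pr(i'=j\mid\sigma),\qquad
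\Delta\triangleq\E\sum_{i:\,\sigma_i=1}\ \sum_{j:\,\sigma_j=0}\Bigl(\tau_{ij}-\frac1M\Bigr)^2.
\label{eq:Delta}
\end{equation}
The upper bound \eqref{eq:KL} follows from \eqref{eq:lift} and the next two propositions, because $2M\le N^2$.

\begin{proposition}
\label{prop:discrepancy}
$D(P_\sigma\|U)\le2\Delta\log(2M)$.
\end{proposition}

\begin{proposition}
\label{prop:Delta}
$\Delta\le CL/N$.
\end{proposition}

\subsubsection{The chain rule}
The following decomposition holds for any random binary vector $\sigma$ of constant weight, with $U$ uniform on the vectors of that weight. Independently of everything else, choose a uniformly random set $V$ of $r$ half-edges and a uniformly random $i\in V$. The \emph{observation} is
\[
\Omega\triangleq\bigl(i,V,(\sigma_j)_{j\notin V}\bigr).
\]
It determines the numbers $r_1$ and $r_0$ of ones and zeros in $V$. Under $U$, the conditional probability of $\{\sigma_i=1\}$ given $\Omega$ is $r_1/r$. Under $P_\sigma$, this is its conditional probability given $r_1$ alone. Revealing the coordinates in a uniformly random order and applying the chain rule thus gives
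\begin{equation}
D(P_\sigma\|U)=\sum_{r=2}^{2M}I(\sigma_i;\Omega\mid r_1).
\label{eq:chain}
\end{equation}
Only values $r_0,r_1\ge1$ contribute. For such values, let $\mu_b$ be the distribution of $\Omega$ given $r_1$ and $\sigma_i=b$. This conditioning does not affect the joint distribution of $\sigma$ and the matching. Write $I(r_1,r_0)$ for the mutual information of the binary-input channel with output distributions $\mu_1,\mu_0$ and input probabilities $r_1/r,r_0/r$. The $r$-th term of \eqref{eq:chain} is the average of $I(r_1,r_0)$.

The next lemma shows that the observation changes little when the partner of $i$ is required to be hidden.

\begin{lemma}
\label{le:hide}
Let $\sigma$ have constant weight, and fix $b\in\{0,1\}$. Suppose that the partner of each $i$ with $\sigma_i=b$ lies in a set $\cC_i$, determined by $\sigma$, of a fixed size $\gamma$, and that there are at least $\gamma$ such $i$. Draw $i$ uniformly subject to $\sigma_i=b$, together with a set $V$ and possibly further data, conditionally independently of the matching given $\sigma$. Assume that, given $(\sigma,i)$, the set $V\cap\cC_i$ is a uniformly random subset of $\cC_i$ of a fixed size $s\ge1$. Let $\mu$ be the distribution of a function of $\sigma$ and the drawn data, and let $\nu$ be its conditional distribution given $i'\in V$. Then
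\[
\chi^2(\nu\|\mu)\le\frac1s\,\E\sum_{i:\,\sigma_i=b}\ \sum_{j\in\cC_i}\Bigl(\tau_{ij}-\frac1\gamma\Bigr)^2.
\]
\end{lemma}

\begin{IEEEproof}
By data processing, assume that $\sigma$ and all the drawn data are observed. The case $\gamma=1$ is trivial. Since $\pr(i'\in V)=s/\gamma$, the density of $\nu$ with respect to $\mu$ is $\frac\gamma s\sum_{j\in V\cap\cC_i}\tau_{ij}$. Given $(\sigma,i)$, this density has mean $1$. By the formula for sampling without replacement, its variance is
\[
\frac{\gamma^2}{s^2}\cdot\frac{s(\gamma-s)}{\gamma(\gamma-1)}\sum_{j\in\cC_i}\Bigl(\tau_{ij}-\frac1\gamma\Bigr)^2
\le\frac\gamma s\sum_{j\in\cC_i}\Bigl(\tau_{ij}-\frac1\gamma\Bigr)^2.
\]
Average over $i$, which has at least $\gamma$ possible values, and then over $\sigma$.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Proposition~\ref{prop:discrepancy}]
Reversing the edge $\{i,i'\}$ is a measure-preserving involution of the underlying experiment. On the event $\{i'\in V\}$, it changes $\sigma_i$ and preserves $\Omega$. Hence, conditioning on this event turns $\mu_1$ and $\mu_0$ into the \emph{same} distribution $\nu$. Apply Lemma~\ref{le:hide} with $\cC_i=\{j:\sigma_j\ne\sigma_i\}$ and $\gamma=M$. Since $\tau_{ij}=\tau_{ji}$, it gives
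\[
\chi^2(\nu\|\mu_1)\le\frac\Delta{r_0},\qquad\chi^2(\nu\|\mu_0)\le\frac\Delta{r_1}.
\]
Let $u\triangleq r_1/r$. Use $D\le\chi^2$, write $\mu_1-\mu_0=(\mu_1-\nu)+(\nu-\mu_0)$, and apply the inequality $\frac{(x+y)^2}{A+B}\le\frac{x^2}A+\frac{y^2}B$. This yields
\[
I(r_1,r_0)\le u(1-u)\sum\frac{(\mu_1-\mu_0)^2}{u\mu_1+(1-u)\mu_0}
\le(1-u)\,\chi^2(\nu\|\mu_1)+u\,\chi^2(\nu\|\mu_0)\le\frac{2\Delta}r.
\]
Substitution in \eqref{eq:chain} completes the proof.
\end{IEEEproof}

\subsubsection{Typical counts}
By \eqref{eq:Finner}, $\E e^{tW_k}\le\exp\bigl(\lambda_k(e^{2t}-1)/2\bigr)$ for every real $t$, and the same is true of $Z_k$. The Chernoff bound gives
\begin{equation}
\pr(|W_k-\lambda_k|\ge x)\le2\exp\bigl(-c\min\{x^2/\lambda_k,x\}\bigr),\qquad x>0,
\label{eq:tail}
\end{equation}
and likewise for $Z_k$. Let $\cK\triangleq\{k:\lambda_k\ge N^{-20}\}$. For $k\in\cK$, let $\cT_k$ be the set of integers $w\ge0$ with
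\[
|w-\lambda_k|\le C_0\bigl(\sqrt{\lambda_kL}+L\bigr),
\]
and let $\cT_k\triangleq\{0\}$ for $k\notin\cK$. Put $\cT\triangleq\prod_k\cT_k$. By \eqref{eq:tail} and Markov's inequality, $C_0$ can be fixed so that
\begin{equation}
\pr(W_k\notin\cT_k)\le N^{-20},\qquad\pr(Z_k\notin\cT_k)\le N^{-20}\qquad\text{for all }k.
\label{eq:typical}
\end{equation}
Hoeffding's inequality gives $p_k\le e^{-z_k^2/2}$, so
\begin{equation}
z_k^2\le42L\quad(k\in\cK),\qquad|\cK|\le C\sqrt{dL}.
\label{eq:K}
\end{equation}
Fix $C_1$ such that $\cT_k\subseteq[\lambda_k/2,2\lambda_k]$ for all $k$ in $\cK_1\triangleq\{k:\lambda_k\ge C_1L\}$. Set $\omega_k\triangleq2$ for $k\in\cK_1$, and $\omega_k\triangleq\lambda_k$ otherwise. Then
\begin{equation}
\lambda_k/w\le\omega_k\le CL\qquad\text{whenever }w\in\cT_k\text{ and }w\ge1.
\label{eq:omega}
\end{equation}

\begin{lemma}
\label{le:omega}
$\sum_k\omega_k\le C\sqrt{dL}$.
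\end{lemma}

\begin{IEEEproof}
The indices in $\cK_1$ contribute at most $2|\cK|$. Suppose that there are other indices. Then $d>L$, since $d\le L$ implies that $\lambda_k\ge N^{1-\log2}$ for all $k$. Let $k_*\triangleq\lceil d/2\rceil$, so that $\lambda_{k_*}\ge cN/\sqrt d\ge c\sqrt N$. Let $k_0>k_*$ be the first index outside $\cK_1$. Then $k_0-k_*\le|\cK|$. The sequence $(\lambda_k)$ is log-concave, so for $k\ge k_0$
\[
\frac{\lambda_{k+1}}{\lambda_k}\le\Bigl(\frac{\lambda_{k_0}}{\lambda_{k_*}}\Bigr)^{1/(k_0-k_*)}\le e^{-c\sqrt{L/d}}.
\]
Hence $\sum_{k\ge k_0}\lambda_k\le CL\sqrt{d/L}$. The lower tail is symmetric.
\end{IEEEproof}

\subsubsection{Out-degrees at the two ends of an edge}
Let $R_{kl}$ be the number of arcs $u\to v$ with $Y_u=k$ and $Y_v=l$. The row and column sums of this table are $A_k\triangleq kW_k$ and $B_l\triangleq(d-l)W_l$. Define
\begin{equation}
T_{kl}\triangleq\sum_{u\to v}\bigl(1\{Y_u=k\}-\alpha_k\bigr)\bigl(1\{Y_v=l\}-\beta_l\bigr)
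=R_{kl}-\beta_lA_k-\alpha_kB_l+M\alpha_k\beta_l.
\label{eq:T}
\end{equation}
The following bound does not involve the short cycles of $G$, and it is the reason that the results hold for all simple regular graphs.

\begin{lemma}
\label{le:T}
$\E(T_{kl}^2)\le4M\alpha_k\beta_l$.
\end{lemma}

\begin{IEEEproof}
Write $T_{kl}=\sum_ef_e$, where $f_e$ is the contribution of the edge $e=\{u,v\}$. Given the state of $e$, the two factors in \eqref{eq:T} have mean zero. They depend on disjoint sets of edges, because $G$ is simple. In particular, $\E(f_e^2)\le\alpha_k\beta_l$.

Expand $f_e$ in the orthonormal Fourier-Walsh basis, which is indexed by the sets $F$ of edges. The coefficient $\hat f_e(F)$ vanishes unless every edge of $F$ meets $\{u,v\}$, and $F\setminus\{e\}$ contains an edge at $u$ and an edge at $v$. In that case, $\{u,v\}$ is a minimal vertex cover of $F$. There are at most four minimal vertex covers of size two. Indeed, such a cover contains one of the two ends of a fixed edge of $F$, and then one of the two ends of a fixed edge that this vertex leaves uncovered. By the Cauchy-Schwarz inequality,
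\begin{equation}
\E(T_{kl}^2)=\sum_F\Bigl(\sum_e\hat f_e(F)\Bigr)^2\le4\sum_e\E(f_e^2),
\label{eq:four}
\end{equation}
which proves the lemma.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Proposition~\ref{prop:Delta}]
Consider the pairs $(i,j)$ in \eqref{eq:Delta}, and let $\eta_k\triangleq k(d-k)W_k$. There are $\eta\triangleq\sum_k\eta_k$ pairs whose half-edges lie at the same vertex, and $\tau_{ij}=0$ for them. The number of pairs at distinct vertices with out-degrees $k$ and $l$, respectively, is
\[
n_{kl}\triangleq A_kB_l-1\{k=l\}\,\eta_k.
\]
The relabellings that fix $\sigma$ act transitively on these pairs, so each of them has $\tau_{ij}=\E(R_{kl}\mid\sigma)/n_{kl}$. By Jensen's inequality, the double sum in \eqref{eq:Delta} is at most $\E(\Xi\mid\sigma)$, where
\[
\Xi\triangleq\frac\eta{M^2}+\sum_{k,l:\,n_{kl}>0}\frac{(R_{kl}-n_{kl}/M)^2}{n_{kl}}.
\]
It follows from \eqref{eq:T} that
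\[
R_{kl}-\frac{n_{kl}}M=T_{kl}-\frac{(A_k-M\alpha_k)(B_l-M\beta_l)}M+\frac{1\{k=l\}\,\eta_k}M.
\]
If $n_{kl}>0$, then $n_{kl}\ge A_kB_l/2$, and also $n_{kl}\ge\eta_k$ when $k=l$. Therefore
\begin{equation}
\Xi\le\frac{4\eta}{M^2}+6\sum_{k,l:\,A_kB_l>0}\frac{T_{kl}^2}{A_kB_l}+\frac{6S_AS_B}{M^2},
\label{eq:Xi}
\end{equation}
where $S_A\triangleq\sum_{k:A_k>0}(A_k-M\alpha_k)^2/A_k$, and $S_B$ is defined in the same way from $B_l$ and $\beta_l$.

The double sum in \eqref{eq:Delta} never exceeds $M$. By \eqref{eq:typical}, it therefore suffices to bound the expectations of the three terms in \eqref{eq:Xi} on the event $\{\uW\in\cT\}$, which is determined by $\sigma$.

The first term is at most $4/N$, since $\eta\le Nd^2/4=M^2/N$.

For the second term, \eqref{eq:alpha} and \eqref{eq:omega} give $1/(A_kB_l)\le\omega_k\omega_l/(M^2\alpha_k\beta_l)$. By Lemmas~\ref{le:omega} and~\ref{le:T}, its contribution is at most
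\[
\frac{24}M\Bigl(\sum_k\omega_k\Bigr)^2\le\frac{CL}N.
\]

For the third term, both $S_A$ and $S_B$ are at most $d\sum_{k\in\cK}X_k$, where $X_k\triangleq(W_k-\lambda_k)^2/W_k$ if $W_k\ge1$, and $X_k\triangleq0$ otherwise. If $\lambda_k<1$, then $X_k\le W_k$. If $\lambda_k\ge1$, then
\[
X_k\le\frac{2(W_k-\lambda_k)^2}{\lambda_k}+\lambda_k^2\,1\{W_k<\lambda_k/2\}.
\]
In both cases $\E(X_k^2)\le C$, by \eqref{eq:moments} and \eqref{eq:tail}. The third term thus contributes at most $Cd^2|\cK|^2/M^2\le CdL/N^2\le CL/N$.
\end{IEEEproof}

\subsubsection{The lower bound}
Let $d\ge2$, so that $N\ge3$. With $\varepsilon_i\triangleq2\sigma_i-1$, consider
\[
\Phi\triangleq\sum_kz_k^2W_k-N=\frac2d\sum_{\{i,j\}}\varepsilon_i\varepsilon_j,
\]
where the last sum is over the $Nd(d-1)/2$ pairs of distinct half-edges at a common vertex. Since $G$ is simple, different pairs correspond to different pairs of edges. The products are therefore orthonormal with mean zero, so $\E_{P_G}\Phi=0$ and $\E_{P_G}\Phi^2\le2N$.

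Under $U$, a product of two distinct signs has mean $-1/(Nd-1)$, and a product of four has mean $3/((Nd-1)(Nd-3))$. Consequently,
\[
\E_Q\Phi=-\frac{N(d-1)}{Nd-1}\le-\frac12,\qquad
\E_Q\Phi^2\le2N+\frac{3N^2(d-1)^2}{(Nd-1)(Nd-3)}\le2N+3.
\]
Now \eqref{eq:hel1} gives $\frac14\le2(4N+3)\,D(P_G\|Q)\le10N\,D(P_G\|Q)$. This completes the proof of Theorem~\ref{th:KL}.

\subsection{Proofs of Theorems~\ref{th:joint} and~\ref{th:single}}
\label{ss:proofH}

The first step measures the effect of the conditioning in \eqref{eq:constraints} on one coordinate.

\begin{lemma}
\label{le:marginal}
Let $\psi_k\triangleq Q_k/\Pi_k$. If $\theta_k\le\frac16$, then for every $w\ge0$
\begin{equation}
1-C\Bigl(\frac{\theta_k(w-\lambda_k)^2}{\lambda_k}+\frac1N\Bigr)\le\psi_k(w)\le1+C\Bigl(\theta_k+\frac1N\Bigr),
\label{eq:psi}
\end{equation}
and $\chi^2(Q_k\|\Pi_k)\le C(\theta_k^2+1/N)$. For all $k$, $\dTV(Q_k,\Pi_k)\le C(\theta_k+1/N)$.
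\end{lemma}

\begin{IEEEproof}
The number $q\psi_k(w)$ is the probability of \eqref{eq:constraints} given $Z_k=w$. Let $\langle\cdot\rangle$ denote the average over $(x,y)\in[-\pi,\pi]^2$, and let $u_l\triangleq x+(l-\frac d2)y$. Fourier inversion, followed by a shift of the periodic variable $x$, gives $q\psi_k(w)=\langle e^{-\Psi}\cos\varphi\rangle$, where
\[
\Psi\triangleq\sum_{l\ne k}\lambda_l(1-\cos u_l),\qquad
\varphi\triangleq\sum_{l\ne k}\lambda_l(\sin u_l-u_l)+u_k(w-\lambda_k).
\]
Fourier inversion for $q$ itself shows that $q\le\langle e^{-\Psi}\rangle$.

Put $t\triangleq x^2/2+dy^2/8$, so that $u_l^2\le2t(1+z_l^2)$. Then
\[
\sum_lp_l\cos u_l=\cos x\,\cos^d(y/2)\le e^{-t},\qquad
1-\cos u_k\le(1+z_k^2)\min\{2,t\}\le3(1+z_k^2)(1-e^{-t}).
\]
Hence $\Psi\ge N'(1-e^{-t})$, where $N'\triangleq N(1-3\theta_k)\ge N/2$. The region $t>1$ contributes at most $e^{-N/4}$ to $\langle e^{-\Psi}\rangle$. The ellipse $\{t\le t_0\}$ has area $4\pi t_0/\sqrt d$, so the substitution $s=1-e^{-t}$ bounds the remaining contribution by
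\[
\frac1{\pi\sqrt d}\int_0^{1-1/e}\frac{e^{-N's}}{1-s}\,ds\le\frac{1+3/N'}{\pi N'\sqrt d}.
\]
Together with \eqref{eq:q}, this proves the upper bound in \eqref{eq:psi}.

Since $t\le CN$ on the whole square, the same calculation gives $\langle t^je^{-\Psi}\rangle\le CqN^{-j}$ for $j=1,3$. Also, $\sum_lp_l(1+z_l^2)^2\le6$ and $|\sin u-u|\le|u|^3/6$ imply that
\[
\varphi^2\le C\Bigl(N^2t^3+Nt\,\frac{\theta_k(w-\lambda_k)^2}{\lambda_k}\Bigr).
\]
The lower bound in \eqref{eq:psi} now follows from $\cos\varphi\ge1-\varphi^2/2$.

The bound on $\chi^2$ follows from \eqref{eq:psi}, because $\E(Z_k-\lambda_k)^4=3\lambda_k^2+\lambda_k$ and $\theta_k^2/\lambda_k\le6/N$. The bound on $\dTV$ follows from the upper bound in \eqref{eq:psi} if $\theta_k\le\frac16$, and it is trivial otherwise.
\end{IEEEproof}

Define the centered information content $\iota_k(w)\triangleq-\log\Pi_k(w)-H(Z_k)$.

\begin{lemma}
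\label{le:info}
Let $J\subseteq\{0,\ldots,d\}$ and $K\triangleq\max\{1,|J\cap\cK|\}$. Then
\[
\sum_{k\in J}\E\,\iota_k(W_k)=-\frac12\sum_{k\in J}\theta_k+O\bigl(L^{7/2}\sqrt{K/N}\bigr).
\]
\end{lemma}

\begin{IEEEproof}
By \eqref{eq:K}, $K\le C\sqrt{NL}$, so terms of order $L^4K/N$ are absorbed in the stated error. Let
\[
g_k(w)\triangleq\iota_k(w)-1\{k\in\cK_1\}\,\frac{(w-\lambda_k)^2-\lambda_k}{2\lambda_k}.
\]
Then $\E g_k(Z_k)=0$, and \eqref{eq:moments} gives $\E\iota_k(W_k)=\E g_k(W_k)-1\{k\in\cK_1\}\theta_k/2$. By \eqref{eq:K},
\begin{equation}
\theta_k\le CL\lambda_k/N\qquad(k\in\cK),
\label{eq:theta}
\end{equation}
while $\theta_k\le N^{-20}$ for $k\notin\cK$. Thus $\sum_{k\in J\setminus\cK_1}\theta_k\le CL^2K/N$, and it remains to bound $\sum_{k\in J}\E g_k(W_k)$.

If $k\in\cK_1$ and $w\in\cT_k$, then Stirling's formula and a Taylor expansion give
\[
-\log\Pi_k(w)=\tfrac12\log(2\pi\lambda_k)+\frac{(w-\lambda_k)^2}{2\lambda_k}+O\bigl(L^{3/2}\lambda_k^{-1/2}\bigr).
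\]
If $k\in\cK\setminus\cK_1$ and $w\in\cT_k$, then $w\le CL$ and $-\log\Pi_k(w)\le\lambda_k+20Lw+\log w!\le CL^2$. In view of \eqref{eq:HPo},
\begin{equation}
|g_k(w)|\le CL^2\min\bigl\{1,\sqrt{L/\lambda_k}\bigr\}\qquad(k\in\cK,\ w\in\cT_k).
\label{eq:g}
\end{equation}
For $k\notin\cK$, $|g_k(0)|\le C\sqrt{\lambda_k}\le CN^{-10}$. For all $k$ and $w$, $|g_k(w)|\le CN(1+w^2)$, since $2^{-N}\le\lambda_k\le N$. Define the truncated sum
\[
f(\underline w)\triangleq\sum_{k\in J\cap\cK}g_k(w_k)\,1\{w_k\in\cT_k\}.
\]
By \eqref{eq:typical} and the Cauchy-Schwarz inequality,
\begin{equation}
\E f(\uZ)=O(N^{-6}),\qquad\E f(\uW)=\sum_{k\in J}\E g_k(W_k)+O(N^{-6}).
\label{eq:trunc}
\end{equation}
Lemma~\ref{le:marginal}, \eqref{eq:theta}, \eqref{eq:g} and $\sum_{k\in J\cap\cK}\sqrt{\lambda_k}\le\sqrt{KN}$ give
\begin{equation}
|\E_Qf-\E f(\uZ)|\le CL^{7/2}\sqrt{K/N}+CL^2K/N.
\label{eq:QZ}
\end{equation}
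Finally, $f(\uZ)$ is a sum of at most $K$ independent terms, each bounded by $CL^2$. By Hoeffding's inequality, $|f(\uZ)|\le CL^{5/2}\sqrt K$ outside an event of probability $N^{-10}$. Since $q\ge N^{-2}$, this event has probability at most $N^{-8}$ under $Q$. Hence $\E_Qf^2\le CL^5K$, and \eqref{eq:hel2} and Theorem~\ref{th:KL} yield
\begin{equation}
|\E f(\uW)-\E_Qf|\le CL^4K/N+CL^{7/2}\sqrt{K/N}.
\label{eq:PQ}
\end{equation}
Combining \eqref{eq:trunc}--\eqref{eq:PQ} proves the lemma.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{th:joint}]
The vector $\uW$ satisfies the constraints in \eqref{eq:constraints}, so $Q(\uW)=q^{-1}\prod_k\Pi_k(W_k)$. Therefore
\[
H(\uW)=-\E\log Q(\uW)-D(P_G\|Q)=\sum_kH(Z_k)+\sum_k\E\iota_k(W_k)+\log q-D(P_G\|Q).
\]
Since $\sum_k\theta_k=2$, Lemma~\ref{le:info} and \eqref{eq:K} show that the second sum is $-1+O(d^{1/4}L^4/\sqrt N)$. The last two terms are estimated in \eqref{eq:q} and \eqref{eq:KL}.
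\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{th:single}]
The bound on the total variation distance follows from Theorem~\ref{th:KL} and Lemma~\ref{le:marginal}. Next,
\[
H(Z_k)-H(W_k)=D(P_k\|\Pi_k)-\E\iota_k(W_k),
\]
and $-\E\iota_k(W_k)=\theta_k/2+O(L^4/\sqrt N)$ by Lemma~\ref{le:info} with $J=\{k\}$. If $\theta_k\le\frac16$, then $0\le\psi_k\le C$. Using $\log\psi_k\le\psi_k-1$ and $\E_{Q_k}\psi_k-1=\chi^2(Q_k\|\Pi_k)$, one gets
\[
0\le D(P_k\|\Pi_k)=D(P_k\|Q_k)+\E\log\psi_k(W_k)
\le D(P_G\|Q)+\chi^2(Q_k\|\Pi_k)+C\,\dTV(P_G,Q).
\]
The right-hand side is $O(\theta_k^2+L/\sqrt N)$, which proves \eqref{eq:single}.
\end{IEEEproof}

\subsection{Generalization: The Degree Counts of a Random Subgraph}
\label{ss:general}

Retain each edge of $G$ independently with probability $\rho\in(0,1)$, and let $P_G^\rho$ be the distribution of the degree counts of the resulting subgraph. To define $Q^\rho$, draw $m\sim\Bin(M,\rho)$, and take the counts of $N$ independent $\Bin(d,\frac12)$ random variables conditioned to have sum $2m$. For $d=N-1$, this is one of the models of \cite{McKayW}, and pointwise asymptotics for it are given in \cite{McKayW} and \cite{LiebenauW}. The next theorem shows that, for the counts, the model remains valid in every simple regular graph.

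\begin{theorem}
\label{th:subgraph}
For every simple $d$-regular graph $G$ on $N$ vertices and every $\rho\in(0,1)$,
\[
D(P_G^\rho\|Q^\rho)\le\frac{C\log^7N}{\min\{N,\,M\rho(1-\rho)\}}.
\]
\end{theorem}

\begin{IEEEproof}
By taking complements, assume that $\rho\le\frac12$, and let $N_*\triangleq\min\{N,M\rho\}$. Relabel $G$ at random as before. Let $\sigma_i=1$ if the edge of $i$ is retained, and let $m$ be the number of retained edges. As in \eqref{eq:lift}, the relative entropy equals $\E(D_m)$, where $D_m$ is the relative entropy of $\sigma$, given $m$, with respect to the uniform distribution on the vectors of weight $2m$. The bound $D_m\le\log\binom{2M}{2m}\le4mL$ proves the theorem if $M\rho\le L^3$ or if $N$ is bounded. Assume therefore that $M\rho\ge L^3$ and that $N$ is large.

The partner of $i$ now lies in $\cC_i\triangleq\{j\ne i:\sigma_j=\sigma_i\}$. For $b\in\{0,1\}$, let
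\[
\Delta_b(m)\triangleq\E\biggl[\,\sum_{i:\,\sigma_i=b}\ \sum_{j\in\cC_i}\Bigl(\tau_{ij}-\frac1{|\cC_i|}\Bigr)^2\biggm|m\biggr].
\]

\emph{Step 1: $\E\Delta_b(m)\le CL^5/N_*$.} We treat $b=1$ using only $M\rho\ge L^3$, so the case $b=0$ follows on replacing $\rho$ by $1-\rho$. Let $Y_v$ and $W_k$ refer to degrees in the subgraph, let $\lambda_k\triangleq\E W_k$, and let $\kappa\triangleq\rho d$. With $\cK$ and $\cT$ defined from these means, \eqref{eq:tail}, \eqref{eq:typical} and \eqref{eq:omega} remain valid. Bernstein's inequality gives $|k-\kappa|\le C(\sqrt{\kappa L}+L)$ for $k\in\cK$. Hence
\[
\max\cK\le C(\kappa+L),\qquad|\cK|^2\le CL(\kappa+L).
\]

Regard each retained edge as two opposite arcs, and put
\[
A_k=B_k=kW_k,\qquad\eta_k=k^2W_k,\qquad\alpha_k=\beta_k=\frac{k\lambda_k}{N\kappa}.
\]
The number $1/|\cC_i|$ is the average of $\tau_{ij}$ over $j\in\cC_i$, so replacing it by $1/(2m)$ can only increase $\Delta_1(m)$. At most $\eta$ of the pairs $(i,j)$ lie at a common vertex. The derivation of \eqref{eq:Xi} therefore applies with $2m$ in place of $M$. The proof of \eqref{eq:four} applies in the $\rho$-biased Fourier-Walsh basis. Now $\E(f_e^2)\le4\rho\alpha_k\alpha_l$, so $\E(T_{kl}^2)\le8N\kappa\alpha_k\alpha_l$.

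As before, it suffices to work on the event that $\uW\in\cT$ and $|m-M\rho|\le C\sqrt{M\rho L}$, whose complement has probability $O(N^{-19})$. On this event $2m\ge N\kappa/2$, and \eqref{eq:omega} gives
\[
S_A=\sum_{k:\,W_k>0}\frac k{W_k}\Bigl(W_k-\frac{\lambda_km}{M\rho}\Bigr)^2
\le CL^2\sum_{k\in\cK}k\Bigl(1+\frac{\lambda_k}{M\rho}\Bigr)\le CL^2|\cK|(\kappa+L).
\]
Also $\eta\le2m\max\cK$, and $1/A_k\le CL/(N\kappa\alpha_k)$ whenever $A_k>0$. The three terms of \eqref{eq:Xi} thus contribute at most
\[
\frac{C(\kappa+L)}{N\kappa},\qquad\frac{CL^3(\kappa+L)}{N\kappa},\qquad\frac{CL^5(\kappa+L)^3}{(N\kappa)^2},
\]
respectively. Each is $O(L^5/N_*)$, because $\kappa\le N$ and $N\kappa=2M\rho\ge L^3$.

\emph{Step 2: comparison of $\mu_1$ and $\mu_0$.} Fix $m$, and let
\[
\Delta_*(m)\triangleq\Delta_0(m-1)+\Delta_0(m)+\Delta_1(m)+\Delta_1(m+1),\qquad 0<m<M.
\]
Consider the experiment with $m$ retained edges in which $(i,j,V)$ is drawn uniformly, subject to the conditions that $i$ and $j$ are distinct elements of $V$, that $(\sigma_i,\sigma_j)=(a,b)$, and that $V$ contains $r_1$ ones and $r_0$ zeros. Let $\Lambda_m^{ab}(r_1,r_0)$ be the distribution of $(i,j,V)$ together with the values of $\sigma$ outside $V$.

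Suppose that $r_1\ge1$ and $r_0\ge2$. Condition the experiments for $\Lambda_m^{10}(r_1,r_0)$ and $\Lambda_{m+1}^{11}(r_1+2,r_0-2)$ on $j'\in V\setminus\{i,j\}$. Each is then uniform on its outcomes, an outcome being a relabelling, a set of retained edges and a triple $(i,j,V)$. Adding the edge $\{j,j'\}$ is a bijection between the two sets of outcomes, and it preserves what is observed. So the two conditional distributions coincide. Lemma~\ref{le:hide}, applied to the half-edge $j$ and the set $V\setminus\{i,j\}$, and the triangle inequality give
\[
h\bigl(\Lambda_m^{10}(r_1,r_0),\,\Lambda_{m+1}^{11}(r_1+2,r_0-2)\bigr)
\le\sqrt{\frac{\Delta_0(m)}{r_0-1}}+\sqrt{\frac{\Delta_1(m+1)}{r_1}}.
\]
Exchanging $i$ and $j$ gives the same bound for $\Lambda_m^{01}(r_1,r_0)$. Therefore
\begin{equation}
h^2\bigl(\Lambda_m^{10}(r_1,r_0),\,\Lambda_m^{01}(r_1,r_0)\bigr)\le\frac{C\Delta_*(m)}{\min\{r_0,r_1\}}.
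\label{eq:swap}
\end{equation}
If $r_1\ge2$ and $r_0\ge1$, then \eqref{eq:swap} follows in the same way by deleting an edge. The case $(r_1,r_0)=(1,1)$ follows from the case $(1,2)$ by data processing: remove the third element from $V$ and record a zero there. A second zero exists because the number of zeros is even. Forgetting $j$ maps the two distributions in \eqref{eq:swap} to $\mu_1$ and $\mu_0$, so $h^2(\mu_1,\mu_0)$ obeys the same bound.

\emph{Step 3: summation.} The two-point logarithmic Sobolev inequality \cite[Theorem~A.2]{DiaconisS} states that, for weights $u$ and $1-u$ on $\{0,1\}$,
\[
\E(f^2\log f^2)-\E(f^2)\log\E(f^2)\le\frac{u(1-u)}{1-2u}\log\Bigl(\frac{1-u}u\Bigr)\,\bigl(f(1)-f(0)\bigr)^2,
\]
with the limiting value at $u=\frac12$. For $u=\min\{r_0,r_1\}/r$, the coefficient is at most $CuL$. Take $f(b)=\sqrt{\mu_b}$ at each value of the observation, and sum over these values. By Step~2,
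\[
I(r_1,r_0)\le CuL\,h^2(\mu_1,\mu_0)\le\frac{CL\Delta_*(m)}r,
\]
and \eqref{eq:chain} gives $D_m\le CL^2\Delta_*(m)$.

If $|m-M\rho|\le M\rho/2$, then the binomial probability of $m$ is at most $8$ times that of each of $m\pm1$. By Step~1, these values contribute at most $CL^7/N_*$ to $\E(D_m)$. The other values have total probability at most $2e^{-L^3/12}$, and $D_m\le N^2$, so their contribution is negligible.
\end{IEEEproof}

\end{document}
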